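\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CF}{\mathcal F}
\newcommand{\CN}{\mathcal N}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Particle Swarms on Infinitely Wide Networks]{Global Convergence of Social-Only Particle Swarm Optimization on Infinitely Wide Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a particle swarm of fixed size trains deep neural networks to zero squared loss in the limit of infinite width. The algorithm is the time-discrete social-only method, in which particles with inertia are attracted to the best position found so far. It uses no noise floor, restart or cooling. The networks are fully connected, with normalized layers, a smooth activation, delocalized inputs and a positive definite neural tangent kernel. We first identify the limiting dynamics, whose behavior is governed by an explicit noise level $\mu$. Suppose that $1/2<\mu<1$, that a mild damping condition holds, and that the swarm size exceeds a constant depending only on the parameters of the method. Then $M$ samples are fitted to accuracy $\varepsilon$, with any prescribed probability below one, in $\widetilde O(M^2/\lambda^2+(M/\lambda)\log(1/\varepsilon))$ iterations, where $\lambda$ is a lower bound for the kernel's spectrum. The threshold $1/2$ is sharp: below it, a swarm with small initial spread collapses before halving its residual, with high probability. Over any fixed time horizon these statements transfer to sufficiently wide finite networks. The required width is not quantified.
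\end{abstract}
\maketitle

\section{Introduction}

Particle swarm optimization (PSO) \cite{KE} searches for a minimizer by moving a small population of agents and comparing their objective values. One would expect such a method to be useless when the number of unknowns far exceeds the number of agents. Nevertheless, Huang, Qiu and Riedl \cite{HQR} trained classifiers with thousands of parameters using $100$ particles, and came close to the accuracy of stochastic gradient descent. Their convergence theory does not cover this regime. It fixes the objective and lets the number of particles grow, and the Laplace principle then extracts the minimizer from the mass that the initial law puts near it. A small swarm has no particle near a minimizer. It has to travel there without losing its diversity on the way.

In this paper we take the opposite limit. The number $N\ge2$ of particles is fixed and the number $d$ of unknowns tends to infinity. For an objective $\mathcal E:\RR^d\to\RR$ we consider the iteration
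\begin{equation}\label{eq:pso}
V^i_{n+1}=wV^i_n+A^i_{n+1}\odot(G_n-X^i_n),\qquad X^i_{n+1}=X^i_n+V^i_{n+1},\qquad i=1,\dots,N.
\end{equation}
Here $\odot$ is the entrywise product, and all entries of the multipliers $A^i_n$ are i.i.d.\ with mean $a$ and variance $s^2$. The memory $G_n$ is the position with the smallest value of $\mathcal E$ among all $X^i_k$ with $k\le n$. Ties go to the earliest time and then to the smallest index. This is the social-only model of \cite{K97} with inertia weight $w$. Given a spread $\tau\in(0,1]$, we initialize
\begin{equation}\label{eq:init}
X^i_0=\sqrt{1-\tau^2}\,\xi_*+\tau\xi^i_0,\qquad V^i_0=\tau\xi^i_{-1}
\end{equation}
with independent standard Gaussian vectors $\xi_*,\xi^i_0,\xi^i_{-1}$. The network experiments of \cite{HQR} use $\tau=1$. The decisive combination of the parameters is the noise level
\begin{equation}\label{eq:mu}
\mu:=\frac{s^2(1+w)}{a(1-w)(2+2w-a)}.
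\end{equation}

\begin{remark}\label{rem:dictionary}
Take the semi-implicit scheme of \cite{GP,HQR} with exact memory, $\alpha=\infty$ and $\lambda_1=\sigma_1=0$. After multiplying the velocity by $\Delta t$, it becomes \eqref{eq:pso} with Gaussian multipliers and
\[
w=\frac{m}{m+\gamma\Delta t},\qquad a=\frac{\lambda_2\Delta t^2}{m+\gamma\Delta t},\qquad s=\frac{\sigma_2\Delta t^{3/2}}{m+\gamma\Delta t}.
\]
As $\Delta t\to0$ one has $\mu\to\sigma_2^2/(2\gamma\lambda_2)$. The customary values $w=0.7298$ and $A\sim\mathrm{Unif}[0,1.4962]$, which go back to \cite{CK}, give $\mu\approx0.59$.
\end{remark}

The objective is the training loss of a network of depth $D\ge1$. Its parameter $\theta\in\RR^d$ consists of matrices $\theta^l\in\RR^{d_l\times d_{l-1}}$, $l=1,\dots,D$, with $d_D=1$. Let $\bar\theta^l$ be $\theta^l$ divided by the root mean square of its entries, with $\bar0=0$. For inputs $x_1,\dots,x_M\in\RR^{d_0}$ and labels $y\in\RR^M$ we set
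\begin{equation}\label{eq:net}
z^0_p=x_p,\qquad z^l_p=d_l^{-1/2}\varphi(\bar\theta^lz^{l-1}_p)\quad(1\le l<D),\qquad f_p(\theta)=\bar\theta^Dz^{D-1}_p,
\end{equation}
and $\mathcal E(\theta)=|f(\theta)-y|^2/M$. We call $|f(\theta)-y|$ the residual and
\[
\omega:=\min\big\{d_1,\dots,d_{D-1},|x_1|_\infty^{-2},\dots,|x_M|_\infty^{-2}\big\}
\]
the width.

\subsection{Contribution}
All results are proved under Assumption~\ref{ass}. It asks for a smooth activation, unit inputs, bounded labels, a neural tangent kernel bounded below by $\lambda\in(0,1]$, and stable noise-free dynamics.

We show that, as $\omega\to\infty$, PSO converges to a swarm in a Hilbert space which minimizes the residual of a Gaussian field. The only randomness left in the geometry of this swarm is the sequence of its leaders. We then establish three regimes.
\begin{itemize}[leftmargin=20pt]
\item Let $1/2<\mu<1$, assume the damping condition \ref{P2} below, and let $N\ge N_0(w,a,s)$. Then the loss tends to zero almost surely, for every $\tau$. For a fixed confidence level, the residual falls below $\varepsilon$ within
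\[
\widetilde O\Big(\frac{M^2}{\lambda^2}+\frac M\lambda\log\frac1\varepsilon+\log\frac1\tau\Big)
\]
iterations, where $\widetilde O$ hides powers of the logarithm of its argument. As $\varepsilon\to0$, order $M\log(1/\varepsilon)$ iterations are necessary.
\item If $\mu<1/2$ and $\tau$ is small, then with high probability the residual is never halved.
\item If $\mu>N/(N-1)$, the diameter of the swarm grows exponentially.
\end{itemize}
Thus, in the first regime, neither the swarm size nor the number of loss evaluations grows with the number of network parameters.

The proof shows that PSO controls its own step size. While the memory rests, a particle feeds only on its own noise, with gain $\mu<1$, and the swarm contracts. If the swarm is too small, the objective looks linear, and inertia makes the memory improve at every step. Each particle then also feeds on the noise of the current leader. In a large swarm this nearly doubles the gain, so the swarm expands when $2\mu>1$.

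We quantify neither the required width nor $N_0$. We do not treat the attraction to personal best positions, finite $\alpha$, mini-batches or the ReLU activation. In particular, the results do not cover the precise configuration of the experiments in \cite{HQR}.

\subsection{Prior Arts}
The closest work is \cite{HQR}, which builds on \cite{GP} and proves mean-field convergence for well-prepared data. Hoffmann, Kim and Teegavarapu \cite{HKT} study such conditions when drift and diffusion are coupled. Borghi, Huang and Kim \cite{BHK} treat a time-discrete, memoryless model with a noise floor. For consensus-based optimization, Bonandin, Riedl and Veneruso \cite{BRV} improve the dependence on the dimension for separable objectives. These guarantees pass through a many-particle limit and the Laplace principle. Swarm training of networks was tested earlier in \cite{CJLZ}. De Deyn, Herty and Samaey \cite{DHS} formulate consensus-based optimization for infinitely wide two-layer networks and prove decay of the variance. I am not aware of an earlier proof that a swarm of fixed size drives a network's training loss to zero.

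The condition $\mu<1$ is the classical criterion for mean-square stability with a frozen memory \cite{Poli}. Schmitt and Wanka \cite{SW} discovered that a swarm gains potential on a slope, and used this to prove local convergence in dimension one. The separation of too small, adequate and too large step sizes is standard for evolution strategies with a success rule \cite{AAG}. There the rule is built into the algorithm, whereas here it has to be derived. Our lower bound is the counting argument of \cite{TG}.

The neural tangent kernel is due to \cite{JGH}; see \cite{Du} for the global convergence of gradient descent on deep networks. Our limit theorem adapts the layerwise central limit theorem for random networks \cite{Hanin} and uses the dual activations of \cite{DFS}. Gaussian conditioning along a growing span of directions appears in \cite{BD} for gradient methods. Rates independent of the ambient dimension are known for finite-difference methods with tuned step sizes, under an effective rank condition \cite{Mal}.

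\subsection{Organization}
Section~\ref{sec:limit} derives the limiting dynamics, and Section~\ref{sec:geometry} collects its deterministic properties. Section~\ref{sec:convergence} proves global convergence. Section~\ref{sec:outside} treats the other two regimes. Section~\ref{sec:finite} returns to finite networks, and Section~\ref{sec:conclusions} concludes.

\section{Infinite-Width Analysis of PSO}\label{sec:limit}

Let $\widehat\varphi(c)=\EE[\varphi(Z)\varphi(Z')]$, where $Z,Z'$ are standard Gaussian with correlation $c$. With $\Sigma_{pq}=\la x_p,x_q\ra$, define $M\times M$ matrices by
\[
K^1(t)=t\Sigma,\qquad K^{l+1}_{pq}(t)=t\,\widehat\varphi\big(K^l_{pq}(t)\big),\qquad K:=K^D,\qquad\Theta:=K'(1).
\]
Differentiating the recursion shows that $\Theta$ is the neural tangent kernel.

\begin{assum}\label{ass}
Throughout the paper,
\begin{enumerate}[label=A\arabic*,leftmargin=35pt]
\item $\varphi\in\mathcal C^2(\RR)$ has bounded first and second derivatives, and $\widehat\varphi(1)=1$,
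\item $|x_p|=1$ and $|y_p|\le1$ for all $p$,
\item\label{A3} $\Theta\succeq\lambda\,\mathrm{Id}$ for some $\lambda\in(0,1]$,
\item\label{A4} $0<w<1$, $0<a<2(1+w)$ and $s>0$.
\end{enumerate}
\end{assum}

Limits $\omega\to\infty$ are taken with $D,\varphi,\Sigma,y,N,\tau$ and the law of the multipliers fixed. Any data set can be delocalized without changing $\Sigma$, by repeating each coordinate $r$ times and dividing by $\sqrt r$.

The Hermite expansion gives $\widehat\varphi(c)=\sum_k\varphi_k^2c^k$ with $\sum_kk^2\varphi_k^2<\infty$. Hence, by the Schur product theorem,
\begin{equation}\label{eq:series}
K(t)=\sum_{k\ge1}K_kt^k,\qquad K_k\succeq0,\qquad\sum_k(K_k)_{pp}=1,\qquad\sum_kk^2(K_k)_{pp}\le C.
\end{equation}
The matrices $K(1)$ and $\Theta$ have the same null space, so $K(1)\succ0$. Condition \ref{A3} holds for some $\lambda$ whenever $D\ge2$, $\varphi$ is not a polynomial and no two inputs are parallel. Indeed, high entrywise powers of $\Sigma$ then approach the identity, and positivity propagates through the recursion.

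Unless stated otherwise, constants $c,C>0$ depend only on $w,a,s,N,\varphi,D$.

\subsection{The Limiting Dynamics}
Let $H$ be a Hilbert space with orthonormal basis $e_*$ and $e^i_n$, where $1\le i\le N$ and $n\ge-1$. Let $H_t$ be the span of $e_*$ and all $e^i_n$ with $n\le t$. We write $P_t$ for the orthogonal projection onto $H_t$, and $Q_t=\mathrm{Id}-P_t$. For $u\neq0$ put $\hat u=u/|u|$ and
\[
\Phi(u):=\sum_{k\ge1}\la J_k,\hat u^{\otimes k}\ra\in\RR^M,\qquad\rho(u):=|\Phi(u)-y|.
\]
The entries of $J_k$ are indexed by $k$-tuples of basis vectors and are independent $\CN(0,K_k)$ vectors. The series converges in $L^2$ and defines a Gaussian field with covariance $K(\la\hat u,\hat v\ra)$. Let $\CF_t$ be generated by the entries all of whose indices lie in $H_t$.

The limiting swarm starts from $X^i_0=\sqrt{1-\tau^2}\,e_*+\tau e^i_0$ and $V^i_0=\tau e^i_{-1}$. It evolves by
\begin{equation}\label{eq:limit}
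V^i_{n+1}=wV^i_n+a(G_n-X^i_n)+s\,r^i_ne^i_{n+1},\qquad X^i_{n+1}=X^i_n+V^i_{n+1},\qquad r^i_n:=|X^i_n-G_n|,
\end{equation}
where $G_n$ is the best position so far with respect to $\rho$. We abbreviate $\rho_n=\rho(G_n)$.

The \emph{leader} at time $n$ is $j_n=i$ if the memory is set to $X^i_n$, and $j_n=0$ if it is left unchanged. Time $n$ is \emph{successful} if $j_n\ne0$. A time $n\ge1$ is a \emph{takeover} if $j_n\notin\{0,j_{n-1}\}$. Both \eqref{eq:pso} and \eqref{eq:limit} can also be run with a prescribed leader sequence with $j_0\neq0$, in which case \eqref{eq:limit} is deterministic. In the actual limiting run, $j_n$, $\rho_n$ and the vectors $X^i_{n+1}$ are $\CF_n$-measurable.

Every position $u$ satisfies
\begin{equation}\label{eq:hyperplane}
\Big\la u,\sqrt{1-\tau^2}\,e_*+\tau\sum_ie^i_0\Big\ra=1,\qquad\text{and hence}\qquad|u|\ge N^{-1/2}.
\end{equation}
Moreover $V^i_n\ne0$ by induction, since $V^i_{n+1}$ either has a component along $e^i_{n+1}$ or equals $wV^i_n$. The same alternative shows $X^i_{n+1}\ne G_n$. Two distinct positions cannot both equal $G_n$, so by induction $X^i_n\neq X^j_n$ for $i\ne j$.

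\begin{thm}\label{thm:limit}
Under Assumption~\ref{ass}, fix $T$. As $\omega\to\infty$, the family $(j_n,f(X^i_n))_{i\le N,n\le T}$ generated by \eqref{eq:pso} converges in law to the family $(j_n,\Phi(X^i_n))_{i\le N,n\le T}$ generated by \eqref{eq:limit}.
\end{thm}

\begin{proof}
\textit{Step 1:} Prescribe a leader sequence up to time $T$. Enumerate the resulting positions as $\theta_\alpha\in\RR^d$ for \eqref{eq:pso} and as $u_\alpha\in H$ for \eqref{eq:limit}. The $d$ coordinates of $(\theta_\alpha)_\alpha$ are i.i.d.\ centered vectors. In one coordinate, the term $(A^i_{n+1}-a)(G_n-X^i_n)$ is uncorrelated with the past and with the corresponding terms of the other particles. Its variance is $s^2\EE(G_n-X^i_n)^2$. By induction, the covariance matrix of one coordinate is therefore $(\la u_\alpha,u_\beta\ra)_{\alpha,\beta}$. In particular, the root mean square of each $\theta^l_\alpha$ tends to $|u_\alpha|$ in probability.

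\textit{Step 2:} We claim that, in probability, $|z^l_p(\theta_\alpha)|_\infty\to0$, and that $\la z^l_p(\theta_\alpha),z^l_q(\theta_\beta)\ra$ tends to $\Sigma_{pq}$ for $l=0$ and to $\widehat\varphi(K^l_{pq}(\la\hat u_\alpha,\hat u_\beta\ra))$ for $1\le l<D$. For $l=0$ this holds by assumption. Suppose that it holds for $l-1$. Pass to a subsequence along which it holds almost surely, and condition on the first $l-1$ layers.

The rows of $(\theta^l_\alpha z^{l-1}_p(\theta_\alpha)/|u_\alpha|)_{\alpha,p}$ are then i.i.d. Each is a sum of independent centered terms which satisfies Lindeberg's condition, because the weights have a fixed law of finite variance and the coefficients tend to zero uniformly. So a row converges in law, together with its second moments, to a Gaussian vector with covariance $K^l_{pq}(\la\hat u_\alpha,\hat u_\beta\ra)$. Its squared entries are thus uniformly integrable. As $\varphi$ is Lipschitz, this and the weak law of large numbers for triangular arrays give the claim for $l$. Replacing $|u_\alpha|$ by the true root mean square changes $z^l_p$ by $o(1)$ in norm. The same central limit theorem for $l=D$ shows that $(f(\theta_\alpha))_\alpha\to(\Phi(u_\alpha))_\alpha$ in law.

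\textit{Step 3:} The actual run follows the prescribed leaders exactly when the prescribed outputs satisfy finitely many comparisons of residuals. In the limit, two compared points $u,v$ are distinct, so $|\la\hat u,\hat v\ra|<1$ by \eqref{eq:hyperplane}. The two factors in
\[
\rho(u)^2-\rho(v)^2=\la\Phi(u)-\Phi(v),\Phi(u)+\Phi(v)-2y\ra
\]
are then independent nondegenerate Gaussian vectors. Ties therefore have probability zero, and the comparisons define a continuity set of the limit law. Summing over the finitely many leader sequences completes the proof.
\end{proof}

\subsection{Properties of the Limiting Field}
We write $\Phi'(g)z$ for the $L^2$-derivative at $g$ in the direction $z$. Only countably many positions can occur, so $\CF_t$-measurable positions may be substituted in (i) and (ii) below.

\begin{lem}\label{lem:field}
\begin{enumerate}[label=(\roman*),leftmargin=25pt]
\item Let $0\ne g\in H_t$ and $m\ge t$. For $z\in H_m$, the vector $\Phi'(g)z$ is $\CF_m$-measurable. The vectors $|g|\Phi'(g)e^i_n$ with $n>m$ are i.i.d.\ $\CN(0,\Theta)$ and independent of $\CF_m$.
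\item Let $|Q_tu|\ge x|u|>0$ with $x^2\le\lambda/M$. For every $\CF_t$-measurable interval $I$,
\[
\PP(\rho(u)\in I\mid\CF_t)\le C|I|/(\sqrt\lambda\,x).
\]
\item For $T\ge1$ there is an event $\Omega_T$ with $\PP(\Omega_T^c)\le e^{-T}$ on which the following holds with $\Lambda=C\sqrt{MT}$. For all $t\le T$ and all positions $u,v$ visited up to time $T$ such that $\varrho:=\max\{|u-G_t|,|v-G_t|\}\le|G_t|/2$,
\begin{align}
|\Phi(u)-\Phi(v)-\Phi'(G_t)(u-v)|&\le\Lambda\varrho|u-v|/|G_t|^2,\label{eq:R1}\\
|\Phi'(G_t)z|&\le\Lambda|z|/|G_t|\qquad\text{for }z\in\{u-v,P_t(u-v)\}.\label{eq:R2}
\end{align}
\end{enumerate}
\end{lem}

\begin{proof}
(i) The first statement is clear. The vector $|g|\Phi'(g)e^i_n$ involves only entries with one index equal to $e^i_n$ and all other indices in $H_t$. Its covariance is $\sum_kkK_k=\Theta$.

(ii) Given $\CF_t$, the vector $\Phi(u)$ is Gaussian with covariance $K(1)-K(|P_t\hat u|^2)$. By \eqref{eq:series} we have $\|K''(1)\|\le\tr K''(1)\le CM$. For small $c$ the covariance therefore dominates
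\[
K(1)-K(1-cx^2)\succeq cx^2\Theta-\tfrac12c^2x^4K''(1)\succeq\tfrac12c\lambda x^2\,\mathrm{Id}.
\]
Split off an independent isotropic Gaussian with this covariance and condition on the remainder. Up to scaling, $\rho(u)$ then has a noncentral chi distribution. This is a mixture of central chi distributions, whose densities are bounded by an absolute constant.

(iii) Along a curve $\hat u$ on the unit sphere, $\hat u^{\otimes k}$ has first derivative of norm $\sqrt k|\hat u'|$ and second derivative of norm at most $k|\hat u''|+2k|\hat u'|^2$. By \eqref{eq:series}, the first two derivatives of $u\mapsto\Phi_p(u)\in L^2$ are thus bounded by $C/|u|$ and $C/|u|^2$. For prescribed leaders, the left-hand sides of \eqref{eq:R1} and \eqref{eq:R2} are consequently norms of centered Gaussian vectors, whose $L^2$-norms satisfy these inequalities with $C\sqrt M$ in place of $\Lambda$. There are at most $e^{CT}$ inequalities over all leader sequences. Gaussian concentration and a union bound give the claim.
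\end{proof}

\section{Analysis of the Limiting Swarm with Prescribed Leaders}\label{sec:geometry}

The results of this section hold for every leader sequence. Their constants, including the rate $\kappa\in(0,1)$, depend only on $w,a,s$. We may increase $\kappa$ finitely many times. Set
\[
R_n:=\max_i\big(r^i_n+|V^i_n|\big),\qquad b_n:=\min_{i\ne j}|X^i_n-X^j_n|\le2R_n.
\]
Clearly $R_{n+1}+|G_{n+1}-G_n|\le CR_n$. Without noise and with a resting memory, the pair $(X^i_n-G_n,V^i_n)$ evolves by the matrix
\[
F=\begin{pmatrix}1-a&w\\-a&w\end{pmatrix},
\]
and $\|F^k\|\le C\kappa^k$ by \ref{A4}. The first entry $h_k$ of $F^k(1,1)^\top$ solves $h_{k+1}=(1+w-a)h_k-wh_{k-1}$ with $h_{-1}=0$ and $h_0=1$. The variance formula for a second-order autoregression gives
\[
\mu=s^2\sum_{k\ge0}h_k^2.
\]
The memory cancels from the drift of the difference of two particles. Therefore
\begin{equation}\label{eq:W}
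X^i_n-X^j_n=W^i_n-W^j_n,\qquad W^i_n=U^i_n+s\sum_{k=0}^{n-1}h_k\,r^i_{n-1-k}\,e^i_{n-k},
\end{equation}
where $U^i_n\in\mathrm{span}\{e^i_{-1},e^i_0\}$ and $|U^i_n|\le C\kappa^n\tau$. The vectors $W^1_n,\dots,W^N_n$ involve disjoint sets of basis vectors.

The first lemma says that old noise is forgotten relative to the current scale, however quickly that scale decreases.

\begin{lem}\label{lem:forget}
Let $Z_{t-1},Z_t\in H_t$, and for $n\ge t$ let
\[
Z_{n+1}=(1+w-a)Z_n-wZ_{n-1}+\eta_{n+1},\qquad\eta_{n+1}\in H_{n+1}\ominus H_n,\qquad|\eta_{n+1}|^2\ge\tfrac12s^2|Z_n|^2.
\]
Then, for $n\ge t$,
\[
|Z_{n+1}|\ge\frac s{\sqrt2}|Z_n|,\qquad|P_tZ_n|\le C\kappa^{n-t}|Z_n|,\qquad|Z_n|\ge c\,w^{(n-t)/2}|Z_t|.
\]
This applies to $Z_n=X^i_n-X^j_n$ for every $t\ge0$, with $X^i_{-1}:=X^i_0-V^i_0$.
\end{lem}

\begin{proof}
The first bound follows from orthogonality. Let $S_n$ be the Gram matrix of $(Z_n,Z_{n-1})$, and put $E=\mathrm{diag}(1,0)$ and $B=\left(\begin{smallmatrix}1+w-a&-w\\1&0\end{smallmatrix}\right)$. Then $S_{n+1}=BS_nB^\top+|\eta_{n+1}|^2E$.

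Since $w|Z_{n-1}|\le|P_nZ_{n+1}|+2|Z_n|$, the first bound gives $|Z_{n+1}|^2\ge c\tr S_n$. Hence $|\eta_{n+2}|^2$ and $|\eta_{n+3}|^2$ are at least $c\tr S_n$. As $E+BEB^\top\succ0$, we obtain
\begin{equation}\label{eq:three}
S_{n+3}\succeq B^3S_n(B^3)^\top+c(\tr S_n)\,\mathrm{Id}\succeq(1+c')B^3S_n(B^3)^\top.
\end{equation}
Iteration yields $S_n\succeq(1+c')^{\lfloor(n-t)/3\rfloor}B^{n-t}S_t(B^{n-t})^\top$. The upper left entry of $B^{n-t}S_t(B^{n-t})^\top$ is $|P_tZ_n|^2$, which proves the second bound.

For $n\ge t+4$, inequality \eqref{eq:three} and $\det B=w$ give
\[
|Z_n|^2\ge c\tr S_{n-1}\ge c(\tr S_t)\|B^{n-t-4}\|_{\mathrm{Frob}}^2\ge c\,w^{n-t}|Z_t|^2.
\]
For smaller $n$ use the first bound. Finally, for the difference of two particles, $|\eta_{n+1}|^2=s^2((r^i_n)^2+(r^j_n)^2)\ge s^2|Z_n|^2/2$.
\end{proof}

\begin{lem}\label{lem:velocity}
If $i\ne j_n$, then $|V^i_n|\le Cr^i_n$. Consequently $r^i_n>0$ and $|V^i_{n+1}|\le Cr^i_n$.
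\end{lem}

\begin{proof}
If $j_n=0$, then $r^i_n\ge sr^i_{n-1}$ and $|V^i_n|\le r^i_n+r^i_{n-1}$. If $j_n=j\ne0$, put $Z_k=X^i_k-X^j_k$, so that $|Z_n|=r^i_n$. Since $\tau\le|Z_0|$ and $sr^i_k\le|Z_{k+1}|$, Lemma~\ref{lem:forget} gives
\[
|V^i_n|\le w^n\tau+(a+s)\sum_{k<n}w^{n-1-k}r^i_k\le C\sum_{k\le n}w^{n-k}|Z_k|\le C|Z_n|.\qedhere
\]
\end{proof}

Next we show that the swarm contracts unless its memory moves into new directions. We use the following fact, which is proved by induction. Let $p_k\ge0$ decay exponentially with $\sum_kp_k<1$, and suppose that $x_n\le C\kappa^{2n}+\sum_{k<n}p_kx_{n-1-k}$. Then $x_n\le C'\kappa^{2n}$, once $\kappa$ is so close to $1$ that $\sum_kp_k\kappa^{-2k-2}<1$.

\begin{lem}\label{lem:contract}
Let $\mu<1$.
\begin{enumerate}[label=(\roman*),leftmargin=25pt]
\item If $|G_n-G_{n-1}|\le2w^{n-t}R_t$ for $t<n\le m$, then $R_n\le C\kappa^{n-t}R_t$ for $t\le n\le m$.
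\item There are an integer $L_1$ and $\eta_1>0$ such that $R_{t+L_1}\le R_t/2$ whenever $|Q_tG_n|\le\eta_1R_t$ for all $n\in[t,t+L_1]$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) By variation of constants, $X^i_n-G_n$ differs from $s\sum_{k<n-t}h_kr^i_{n-1-k}e^i_{n-k}$ by at most $C\kappa^{n-t}R_t$. Choose $\epsilon>0$ with $(1+\epsilon)\mu<1$. Then
\[
(r^i_n)^2\le C\kappa^{2(n-t)}R_t^2+(1+\epsilon)s^2\sum_{k<n-t}h_k^2(r^i_{n-1-k})^2.
\]
The preceding fact bounds $r^i_n$, and \eqref{eq:limit} then bounds $V^i_n$.

(ii) Fix $L_1$ with $C\kappa^{L_1}\le1/2$ in (i). Let $t<n\le t+L_1$ be successful, with leader $i$. For $t\le k<n$ we have
\[
sr^i_k\le|Q_tX^i_{k+1}|\le r^i_{k+1}+\eta_1R_t.
\]
Since $r^i_n=0$, backward induction gives $r^i_k\le C\eta_1R_t$, where $C$ now depends on $L_1$. Thus
\[
|G_n-G_{n-1}|\le r^i_{n-1}+|V^i_n|\le(w^{n-t}+C\eta_1)R_t.
\]
For small $\eta_1$, part (i) applies.
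\end{proof}

The last lemma of this section needs the second of the following two conditions on the parameters.
\begin{enumerate}[label=P\arabic*,leftmargin=35pt]
\item\label{P1} $1/2<\mu<1$.
\item\label{P2} $|(F^k)_{22}|<1$ for all $k\ge1$.
\end{enumerate}

\begin{remark}
Condition \ref{P2} says that a noise-free particle leaving a resting memory never regains its initial speed. Write $(z',v')^\top=F(z,v)^\top$. Then
\[
w\big(az^2+wv^2-az'^2-wv'^2\big)=a^2z^2+2a(1-w)zv'+(1-w^2-aw)v'^2.
\]
This form is positive definite if $a<2(1-w)$, and then \ref{P2} holds. In Remark~\ref{rem:dictionary} this is the time step restriction $\lambda_2\Delta t<2\gamma$. Moreover, each step multiplies $az^2+(1-w-a)zv+wv^2$ by $w$. Minimizing this form over $z$ shows that $(1-w-a)^2<4aw(1-w)$ is also sufficient. Hence the customary values in Remark~\ref{rem:dictionary} satisfy both \ref{P1} and \ref{P2}.
\end{remark}

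\begin{lem}\label{lem:old}
Under \ref{P2}, $|P_t(X^i_n-G_n)|+|P_tV^i_n|\le C\kappa^{n-t}R_t$ for all $n\ge t$.
\end{lem}

\begin{proof}
Let $\Pi=\mathrm{diag}(0,1)$. At an unsuccessful time $n>t$, the projected pair is multiplied by $F$. At a successful time it is multiplied by $\Pi F$, and $P_t(X^i_n-X^{j_n}_n)$ is added to its first component. This forcing term is at most $C\kappa^{n-t}R_t$, because projected differences solve the noise-free recursion.

We have $\Pi F^k\Pi=(F^k)_{22}\Pi$. The numbers $|(F^k)_{22}|$ are less than one and decay exponentially, so they are at most $\kappa^k$ after increasing $\kappa$. Every product of $k$ factors from $\{F,\Pi F\}$ thus has norm at most $C\kappa^k$. Variation of constants concludes the proof.
\end{proof}

\section{Convergence of the Limiting Swarm to the Global Minimum}\label{sec:convergence}

We fix a horizon $T\ge\max\{T_0,M^2/\lambda^2\}$ with a large constant $T_0$, and let $L=\lceil10\log T/\log(1/\kappa)\rceil$. Thus $\kappa^L\le T^{-10}$, $M\le\sqrt T$, $\lambda\ge T^{-1/2}$ and $\Lambda\le CT$. The adequate relative step size at residual $x$ is
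\[
q(x):=\frac{\sqrt\lambda}{L^5}\min\Big\{\frac xM,\frac1{\sqrt{MT}}\Big\},\qquad q_n:=q(\rho_n).
\]
We call a time $n\ge4L$ \emph{calm} if $\rho_n\ge\rho_{n-4L}/2$ and $R_k\le q_k|G_k|$ for all $k\in[n-4L,n]$. The central estimate is that a calm swarm expands.

\begin{lem}\label{lem:growth}
Assume \ref{P1} and \ref{P2}. There is an integer $L_2=L_2(w,a,s)$ with the following property. For each $p>0$ there is $N_0(p,w,a,s)$ such that, for $N\ge N_0$, sufficiently large $T_0$ and $4L\le n\le T$,
\[
\PP\big(\Omega_T\cap\{n\text{ is calm}\}\cap\{b_n<3b_{n-L_2}\}\mid\CF_{n-4L}\big)\le p.
\]
\end{lem}

\begin{proof}
Put $t=n-4L$ and $t_k=t+kL$, and abbreviate $q=q_t$ and $\epsilon=\sqrt\lambda\,\rho_tL^{-2}$. Then $L^3Mq\le\epsilon$ and $\Lambda Lq\le C\sqrt\lambda L^{-4}$. We measure lengths in $H$ in units of $|G_t|$, which is possible because $\Phi$ is scale invariant.

We argue on $\Omega_T\cap\{n\text{ is calm}\}$ and exclude four further events. Their probabilities are estimated given $\CF_t$, without conditioning on calmness or on $\Omega_T$.

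\textit{Step 1 (linearization):} Let $\Gamma$ be the restriction of $\Phi'(G_t)Q_t$ to $H_n$. By Lemma~\ref{lem:field}(i), its squared Frobenius norm has conditional mean $4NL\tr\Theta\le CLM$. Excluding an event of probability at most $C/L$, we have $\|\Gamma\|\le L\sqrt M$.

Call the points $X^i_k$ and $G_k$ with $t_1\le k\le n$ \emph{late}. By calmness they lie within $CLq$ of $G_t$. For late $u,v$, Lemma~\ref{lem:old} gives $|P_t(u-v)|\le CT^{-10}q$. By \eqref{eq:R1} and \eqref{eq:R2},
\begin{equation}\label{eq:lin}
\begin{split}
\Phi(u)-\Phi(v)&=\Phi'(G_t)(u-v)+O\big(\sqrt\lambda L^{-4}|u-v|\big),\\
\Phi'(G_t)(u-v)&=\Gamma(u-v)+O\big(\Lambda|P_t(u-v)|\big).
\end{split}
\end{equation}
Hence $|\Phi(u)-\Phi(v)|\le2L\sqrt M|u-v|+\Lambda|P_t(u-v)|$. Using $|P_t(u-v)|^2\le CT^{-10}q|u-v|$ for the second bound, we obtain
\begin{equation}\label{eq:incr}
|\Phi(u)-\Phi(v)|\le CL^2\sqrt Mq,\qquad|\Phi(u)-\Phi(v)|^2\le C\epsilon|u-v|.
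\end{equation}
In particular, all late points have residual in $[\rho_t/2,2\rho_t]$.

For $m\in\{t_1,t_2\}$ define
\[
\psi_m=y-\Phi(G_m),\qquad\zeta_m(z)=\frac{\la\psi_m,\Gamma Q_mz\ra}{\la\psi_m,\Theta\psi_m\ra^{1/2}}.
\]
Given $\CF_m$, the numbers $\zeta_m(e^i_k)$ with $m<k\le n$ are independent and standard Gaussian. Let $u,v$ be late with $|P_m(u-v)|\le T^{-5}|u-v|$. Then $|\Phi(u)-\Phi(v)|\le3L\sqrt M|u-v|$, and \eqref{eq:lin} and \eqref{eq:incr} yield
\[
\rho(v)^2-\rho(u)^2=\la2y-\Phi(u)-\Phi(v),\Phi(u)-\Phi(v)\ra=2\la\psi_m,\Gamma Q_m(u-v)\ra+O(\epsilon|u-v|).
\]
The denominator of $\zeta_m$ is at least $\sqrt\lambda\rho_t/2$. For such pairs and large $T_0$ we conclude that
\begin{equation}\label{eq:compare}
\rho(u)\ge\rho(v)\quad\Longrightarrow\quad\zeta_m(u-v)\le CL^{-2}|u-v|\le\tfrac1{10}|Q_m(u-v)|.
\end{equation}

\textit{Step 2 (a takeover occurs):} Suppose that there is no takeover in $(t_1,t_3]$. The leader index can then change only once, namely to $0$. So it is constant on $[m,m+L]$ for $m=t_1$ or for $m=t_2$.

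Consider the $\CF_m$-measurable continuation of the run with constant leader index $j_m$. Its memory stays in $H_m$. For $i\ne j_m$, the sequence $Z^i_k=X^i_k-G_k$ satisfies the hypotheses of Lemma~\ref{lem:forget} from time $m$ on; if $j_m=0$, take $Z^i_{m-1}:=Z^i_m-V^i_m$. Thus $Z^i:=Z^i_{m+L}$ is nonzero and $|P_mZ^i|\le CT^{-10}|Z^i|$.

If the run follows this continuation, \eqref{eq:compare} forces $\zeta_m(Z^i)\le|Q_mZ^i|/10$ for all $i\ne j_m$. The vectors $Q_mZ^i$ are orthogonal, so these events are independent given $\CF_m$. Each has probability less than $2/3$. Excluding an event of probability at most $2(2/3)^{N-1}$, there is therefore a takeover in $(t_1,t_3]$.

\textit{Step 3 (success persists):} Suppose that this takeover is followed by an unsuccessful time $m\le n$, and take the first such $m$. Let $k>t_1$ be the last takeover before $m$. Put $j=j_k$ and $v=V^j_k$. A leader feels no force, so $V^j_l=w^{l-k}v$ for $k\le l\le m$. Define
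\begin{equation}\label{eq:defD}
\Delta_l=\Phi(X^j_l)-\Phi(X^j_{l-1}),\qquad D_l=\rho(X^j_{l-1})^2-\rho(X^j_l)^2.
\end{equation}
Then $D_k>0\ge D_m$. By \eqref{eq:lin} we have $\Delta_l=w^{l-k}\big(\Phi'(G_t)v+O(\sqrt\lambda L^{-4}|v|)\big)$. Together with \eqref{eq:incr} for $\Delta_k$ and $|v|\le Cq$, this gives $|\Delta_l|\le Cw^{l-k}(\epsilon|v|)^{1/2}$. Consequently
\[
D_l=2w^{l-k}\Big(\big\la y-\Phi(X^j_{k-1}),\Phi'(G_t)v\big\ra+O(\epsilon|v|)\Big).
\]
The change of sign and Lemma~\ref{lem:velocity} imply
\begin{equation}\label{eq:accident}
\big|\big\la y-\Phi(X^j_{k-1}),\Phi'(G_t)V^j_k\big\ra\big|\le CL^{-2}\sqrt\lambda\,\rho(X^j_{k-1})\,r^j_{k-1}.
\end{equation}
Now fix $k$ and $j\ne j_{k-1}$. Given $\CF_{k-1}$, the inner product in \eqref{eq:accident} is Gaussian, with standard deviation at least $s\sqrt\lambda\,\rho(X^j_{k-1})r^j_{k-1}>0$. So \eqref{eq:accident} has probability at most $CL^{-2}$. We sum over $j$ and $k$ and exclude an event of probability at most $C/L$. After this, all times in $[t_3,n]$ are successful.

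\textit{Step 4 (extreme values):} Since $2\mu>1$, we can choose $\eta\in(0,1/6)$ and then $\ell$ so large that
\[
\nu:=\big(1+(1-3\eta)^2\big)s^2\sum_{l<\ell}h_l^2>1.
\]
Below we enlarge $\ell$, then choose $L_2$, and then $N_0$. In Steps 4--6 the constants depend only on $w,a,s$. We take $T_0$ so large that $L\ge L_2$.

Write $m=n-L_2$, $\zeta=\zeta_{t_2}$ and $A=\sqrt{2\log N}$. For $k\in[m+\ell,n]$ let $\zeta^{i,k}=(\zeta(e^i_{k-l}))_{0\le l<\ell}\in\RR^\ell$. We require, for all these $k$, that
\begin{enumerate}[label=(\alph*),leftmargin=30pt]
\item $|\zeta^{i,k}|\le(1+\eta)A$ for all $i$,
\item $|\zeta(e^i_{k-l})|\le2A+l$ for all $i$ and $0\le l<k-t_2$,
\item every point of the ball of radius $(1-\eta)A$ in $\RR^\ell$ is within distance $1$ of at least $L_2+2$ of the vectors $\zeta^{i,k}$.
\end{enumerate}
The probability that this fails tends to zero as $N\to\infty$, uniformly in $T$. For (a) and (b) this follows from Gaussian tail bounds. For (c), take a $\frac12$-net of the ball with $O(A^\ell)$ points. For large $N$, the ball of radius $\frac12$ around each net point has Gaussian mass at least $N^{-1+\eta}$. A binomial tail bound and a union bound give (c).

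\textit{Step 5 (leaders carry large noise):} Let $I$ be the set of particles that never lead during $[m,n]$, and put $u_k=\min_{i\in I}r^i_k$. Fix $k\in[m+\ell,n]$, let $j=j_k$, and define
\[
\chi=\big(s|h_l|u_{k-1-l}\big)_{l<\ell},\qquad\chi^i=\big(s|h_l|r^i_{k-1-l}\big)_{l<\ell}.
\]
For $i\in I$ we have $\chi^i\ge\chi$ entrywise, and $|W^i_k|\ge|\chi^i|\ge|\chi|>0$. We claim that
\begin{equation}\label{eq:leader}
|W^j_k|\ge(1-3\eta)|\chi|.
\end{equation}
We may assume $|W^j_k|\le|\chi|$. At most $L_2+1$ particles lie outside $I$. By (c), there is thus $i\in I$ such that $\zeta^{i,k}$ is within distance $1$ of the point with entries
\[
\mathrm{sign}(h_l)\,A\big((1-2\eta)\chi_l/|\chi|+\eta/\sqrt\ell\big).
\]
Put $z=|X^i_k-X^j_k|$, so that $z\le\sqrt2|W^i_k|$. By Lemma~\ref{lem:forget} and orthogonality, $|P_{k-l}W^i_k|$ and $|P_{k-l}W^j_k|$ are at most $C\kappa^lz$. For large $\ell$ it follows that $z/2\le|\chi^i|\le z$.

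We split $\zeta(W^i_k)-\zeta(W^j_k)$ according to the lag $l$ in \eqref{eq:W}. By (b), the lags $l\ge\ell$ contribute at most $C\ell\kappa^\ell Az$ in absolute value. By (a), the lags $l<\ell$ contribute at most $(1+\eta)A|W^j_k|$ to $\zeta(W^j_k)$. By the choice of $i$, they contribute at least
\[
(1-2\eta)A|\chi|+\frac{\eta Az}{2\sqrt\ell}-z
\]
to $\zeta(W^i_k)$. Since $k\ge t_3$, Lemma~\ref{lem:forget} allows us to apply \eqref{eq:compare}, which gives $\zeta(W^i_k)-\zeta(W^j_k)\le z$. Altogether,
\[
(1+\eta)A|W^j_k|\ge(1-2\eta)A|\chi|+z\Big(A\Big(\frac\eta{2\sqrt\ell}-C\ell\kappa^\ell\Big)-2\Big).
\]
The last term is nonnegative if first $\ell$ and then $N$ are large. This proves \eqref{eq:leader}.

\textit{Step 6 (expansion):} At a successful time, $(r^i_k)^2=|W^i_k|^2+|W^{j_k}_k|^2$ for $i\ne j_k$. By \eqref{eq:leader},
\[
u_k^2\ge\big(1+(1-3\eta)^2\big)|\chi|^2\ge\nu\min_{l<\ell}u_{k-1-l}^2\qquad\text{for }k\in[m+\ell,n].
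\]
For $m\le k<m+\ell$, Lemma~\ref{lem:forget} gives $u_k\ge b_k\ge cb_m$. Hence $u_k^2\ge c\,\nu^{\lfloor(k-m)/\ell\rfloor}b_m^2$ on $[m,n]$, with $c$ independent of $L_2$.

By \eqref{eq:leader} again, every $i\ne j_{n-1}$ satisfies $r^i_{n-1}\ge|W^{j_{n-1}}_{n-1}|\ge su_{n-2}/2$. Each pair of particles contains such an $i$, so $b_n\ge s^2u_{n-2}/2$. This is at least $3b_m$ if $L_2$ is large.

The four excluded events have total probability at most $p$ if first $N_0$ and then $T_0$ are large.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass}, \ref{P1} and \ref{P2} hold. There is $N_0=N_0(w,a,s)$ such that, for all $N\ge N_0$, $\tau\in(0,1]$, $\varepsilon\in(0,1)$ and $T\ge2$, the limiting swarm \eqref{eq:limit} satisfies
\begin{equation}\label{eq:main}
\PP(\rho_T>\varepsilon)\le C(\log T)^8\,\frac M\lambda\Big(\frac1{\sqrt T}+\frac{\log(1/\varepsilon)}T\Big)+C\,\frac{\log(1/\tau)}T,
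\end{equation}
where $C=C(w,a,s,N,\varphi,D)$. In particular, $\rho_n\to0$ almost surely.
\end{thm}

\begin{remark}\label{rem:lower}
By \eqref{eq:main}, the bound $\rho_T\le\exp(-\lambda T/(M\log^9T))$ holds with probability tending to one as $T\to\infty$. The factor $T/M$ cannot be improved. Indeed, $G_T$ is one of at most $(N+1)^{T+1}$ deterministic points, and at each of them $\Phi$ has law $\CN(0,K(1))$. With $\lambda_K$ the smallest eigenvalue of $K(1)$, it follows that
\[
\PP(\rho_T\le\varepsilon)\le(N+1)^{T+1}\big(\varepsilon/\sqrt{\lambda_K}\big)^M.
\]
The same density bound shows that independent random sampling needs order $\varepsilon^{-M}$ evaluations.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $T\ge\max\{T_0,M^2/\lambda^2\}$, since otherwise the right-hand side of \eqref{eq:main} exceeds one for large $C$. Define
\[
S=\min\big\{T,\inf\{n:\rho_n\le\varepsilon\}\big\},\qquad\mathcal B=\frac{L^5M}\lambda\big(\sqrt T+\log(1/\varepsilon)\big).
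\]
As $\PP(\rho_T>\varepsilon)\le\EE S/T$, it suffices to prove
\begin{equation}\label{eq:goal}
\EE S\le C\big(L^3\mathcal B+\log(1/\tau)\big).
\end{equation}
A \emph{block} is an interval $[t,t+L_1]$, where $t<S$ is a multiple of the integer $L_1$ from Lemma~\ref{lem:contract}. Choose $C_1\ge1$ such that $R_n+|G_n-G_t|\le C_1R_t$ on every block, and put $\beta=1/(8C_1)$. We call a block
\begin{itemize}[leftmargin=20pt]
\item \emph{large} if $R_t\ge2\beta q_t|G_t|$,
\item \emph{active} if $R_t\ge(\beta/C_1)q_t|G_t|$ and $|Q_tG_n|>\eta_1R_t$ for some $n$ in the block,
\item \emph{productive} if $\rho_{t+L_1}\le\rho_t-\sqrt\lambda\,q_tL^{-2}$.
\end{itemize}

\textit{Step 1 (active blocks):} In an active block, the memory visits a point $u$ with $|Q_tu|>\eta_1R_t$ and $|u|\le|G_t|+C_1R_t$. Hence $|Q_tu|\ge cq_t|u|$. Given $\CF_t$, there are at most $C$ candidates for $u$. If the block is not productive, then $\rho(u)\in[\rho_t-\sqrt\lambda q_tL^{-2},\rho_t]$. Since $q_t^2\le\lambda/M$, Lemma~\ref{lem:field}(ii) shows that a block is active and unproductive with conditional probability at most $CL^{-2}$.

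Each productive block, except possibly the last block, lowers $\int_\varepsilon^{\rho_t}(\sqrt\lambda\,q(x))^{-1}dx$ by at least $L^{-2}$. At time $0$ this integral is at most
\[
\frac{L^5}\lambda\Big(M\log_+(\rho_0/\varepsilon)+\sqrt{MT}\,\rho_0\Big).
\]
Its mean is at most $C\mathcal B$, because $\EE\rho_0\le2\sqrt M$. The number $\mathcal A$ of active blocks therefore satisfies
\begin{equation}\label{eq:active}
\EE\mathcal A\le CL^2\mathcal B+CL^{-2}\,\EE S.
\end{equation}

\textit{Step 2 (large blocks):} Consider $\Psi_t=\log\max\{R_t,\beta q_t|G_t|\}$, and recall that $q_t$ is nonincreasing. In every block,
\[
\beta q_{t+L_1}|G_{t+L_1}|\le\beta q_t|G_t|+q_tR_t/8.
\]
An active block raises $\Psi$ by at most $C$. Now take an inactive block. If $R_t<(\beta/C_1)q_t|G_t|$, then $R_{t+L_1}\le\beta q_t|G_t|$. Otherwise $R_{t+L_1}\le R_t/2$ by Lemma~\ref{lem:contract}(ii). So an inactive block raises $\Psi$ by at most $q_t\le T^{-1/2}$, and a large inactive block lowers it by at least $\log(8/5)$.

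We have $\Psi_0\le C$. For $t<S$, \eqref{eq:hyperplane} gives $\Psi_t\ge-C(L+\log(1/\varepsilon))$. Consequently
\begin{equation}\label{eq:large}
\#\{\text{large blocks}\}\le C(\mathcal A+\mathcal B),\qquad\log b_n\le C(\mathcal A+\mathcal B)\quad\text{for }n<S.
\end{equation}

\textit{Step 3 (calm times):} Let $k$ lie in a block $[t,t+L_1]$ which is not large, and suppose that $\rho_k\ge\rho_t/2$. Then $q_k\ge q_t/2$ and $|G_k|\ge|G_t|/2$, so
\[
R_k\le q_t|G_t|/4\le q_k|G_k|.
\]
Put $L'=4L+L_1$. A time $n\in[L',S)$ is thus calm unless a large block starts in $[n-L',n]$ or $\rho_n<\rho_{n-L'}/2$. By telescoping, the second case occurs at most $CL\log_+(\rho_0/\varepsilon)$ times. Hence
\begin{equation}\label{eq:noncalm}
\EE\#\{n<S:n\text{ is not calm}\}\le CL(\EE\mathcal A+\mathcal B).
\end{equation}

\textit{Step 4 (conclusion):} By Lemma~\ref{lem:forget}, we always have $\log(b_n/b_{n-L_2})\ge-C_2$, where $C_2\geq0$ depends only on $w,a,s$. Apply Lemma~\ref{lem:growth} with $p=1/(2+2C_2)$. This determines $N_0$.

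Call $n\in[L_2,S)$ \emph{bad} if $b_n<3b_{n-L_2}$. The event $\{n<S\}$ is contained in $\{n-4L<S\}\in\CF_{n-4L}$. Lemma~\ref{lem:growth} and \eqref{eq:noncalm} therefore give
\[
\EE\#\{\text{bad times}\}\le p\,\EE S+Te^{-T}+CL(\EE\mathcal A+\mathcal B).
\]
On the other hand, $b_n\ge c\tau$ for $n<L_2$. Telescoping in each residue class modulo $L_2$ and using \eqref{eq:large}, we find
\[
S-L_2-(1+C_2)\#\{\text{bad times}\}\le\sum_{n=L_2}^{S-1}\log\frac{b_n}{b_{n-L_2}}\le C\big(\mathcal A+\mathcal B+\log(1/\tau)\big).
\]
Taking expectations and inserting \eqref{eq:active} yields
\[
\tfrac12\EE S\le CL^3\mathcal B+C\log(1/\tau)+CL^{-1}\EE S.
\]
For large $T_0$ the last term can be absorbed, which proves \eqref{eq:goal}. Almost sure convergence follows because $\rho_n$ is nonincreasing.
\end{proof}

\section{Collapse and Explosion outside the Noise Window}\label{sec:outside}

The next theorem shows that the lower bound in \ref{P1} cannot be decreased, for any swarm size.

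\begin{thm}\label{thm:outside}
Let Assumption~\ref{ass} hold, let $N\ge2$, and consider the limiting swarm \eqref{eq:limit}.
\begin{enumerate}[label=(\roman*),leftmargin=25pt]
\item Let $\mu<1/2$ and $\delta>0$. For all sufficiently small $\tau$, with probability at least $1-\delta$, the spread $R_n$ decays exponentially and $\inf_n\rho_n>\rho_0/2$.
\item If $\mu>N/(N-1)$, then $\max_{i,j}|X^i_n-X^j_n|$ grows exponentially, for every leader sequence.
\end{enumerate}
\end{thm}

\begin{proof}
(i) In this proof the constants may also depend on the data and on $\delta$, but not on $\tau$. Let $m\le\infty$ be the first unsuccessful time that is preceded by a takeover.

\textit{Step 1:} Before the first takeover we have $|G_n-G_{n-1}|\le w^n\tau$, so Lemma~\ref{lem:contract}(i) gives $R_n\le C\tau\kappa^n$. From the first takeover until just before $m$, all times are successful. At these times \eqref{eq:W} shows that $\bar r_n=\max_ir^i_n$ satisfies
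\[
\bar r_n^2\le2\max_i|W^i_n|^2\le C\tau^2\kappa^{2n}+2s^2\sum_{k<n}h_k^2\,\bar r_{n-1-k}^2.
\]
As $2\mu<1$, the fact preceding Lemma~\ref{lem:contract} applies. We conclude that $R_n\le C\tau\kappa^n$ for all finite $n\le m$. For small $\tau$ it follows that $1/2\le|G_n|\le2$ at these times.

\textit{Step 2:} Choose $T_1$ and $c_1$, independently of $\tau$, such that
\[
\Omega=\{c_1\le\rho_0\le1/c_1\}\cap\bigcap_{T\ge T_1}\Omega_T
\]
has probability at least $1-\delta/2$. On $\Omega$, the bounds \eqref{eq:R1} and \eqref{eq:R2} hold up to any time $n\ge1$ with $\Lambda=C\sqrt n$. Hence $\rho_0-\rho_n\le C\tau\sum_l\sqrt l\,\kappa^l\le C\tau$ for finite $n\le m$. Likewise, all positions up to time $m$ have residual in $[c_1/2,2/c_1]$. It remains to show that $\PP(\Omega\cap\{m<\infty\})\le C\tau$.

\textit{Step 3:} On this event, let $k$ be the last takeover before $m$. Put $j=j_k$ and $v=V^j_k$, and use the notation \eqref{eq:defD}. For $k\le l<m$ we linearize at $G_l=X^j_l$. This gives
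\[
|\Delta_l|+|\Delta_{l+1}|\le C\sqrt l\,|V^j_l|,\qquad|\Delta_{l+1}-w\Delta_l|\le C\sqrt l\,|V^j_l|^2,
\]
and therefore $|D_{l+1}-wD_l|\le Cl\,w^{2(l-k)}|v|^2$. Dividing by $w^{l+1-k}$ and summing, we get $|w^{k-m}D_m-D_k|\le Ck|v|^2$. As $D_m\le0<D_k$, it follows that $|D_k|\le Ck|v|^2$.

Linearizing at $G_{k-1}$ and using Lemma~\ref{lem:velocity}, we arrive at
\[
\big|\big\la y-\Phi(X^j_{k-1}),\Phi'(G_{k-1})V^j_k\big\ra\big|\le Ck\tau\kappa^k\,\rho(X^j_{k-1})\,r^j_{k-1}/|G_{k-1}|.
\]
For fixed $k$ and $j\ne j_{k-1}$, this inequality has probability at most $Ck\tau\kappa^k$ given $\CF_{k-1}$, by Lemma~\ref{lem:field}(i). Summation over $j$ and $k$ proves (i).

(ii) Let $B_n=\sum_i|W^i_n|^2>0$. The empirical mean minimizes the sum of squared distances, and the $W^i_n$ are orthogonal. Hence $\sum_i(r^i_n)^2\ge(1-1/N)B_n$. By \eqref{eq:W},
\[
B_n\ge(1-1/N)s^2\sum_{k<\ell}h_k^2B_{n-1-k}\qquad\text{for }n\ge\ell.
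\]
For large $\ell$ the coefficients sum to more than one. So $B_n$ grows exponentially, and the squared diameter is at least $B_n/N$.
\end{proof}

\section{A Convergence Statement for Finite Networks}\label{sec:finite}

Combining the preceding sections gives a result about the algorithm \eqref{eq:pso} itself.

\begin{thm}\label{thm:finite}
Under Assumption~\ref{ass}, run \eqref{eq:pso}--\eqref{eq:init} on the loss of the network \eqref{eq:net}, and let $\varepsilon,\delta\in(0,1)$.
\begin{enumerate}[label=(\roman*),leftmargin=25pt]
\item Assume \ref{P1}, \ref{P2} and $N\ge N_0(w,a,s)$. Let $T\ge3$ satisfy
\[
\frac T{(\log T)^{16}}\ge C\Big(\frac{M^2}{\lambda^2\delta^2}+\frac M{\lambda\delta}\log\frac1\varepsilon+\frac1\delta\log\frac1\tau\Big),
\]
where $C=C(w,a,s,N,\varphi,D)$ is sufficiently large. Then there is $\omega_0$ such that, for every network of width $\omega\ge\omega_0$,
\[
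\PP\big(|f(G_T)-y|\le\varepsilon\big)\ge1-\delta.
\]
The run uses $N(T+1)$ loss evaluations, regardless of the width.
\item Let $\mu<1/2$ and let $\tau$ be sufficiently small. Then, for every $T$, there is $\omega_0$ such that, for every network of width $\omega\ge\omega_0$,
\[
\PP\big(|f(G_T)-y|>\tfrac12|f(G_0)-y|\big)\ge1-\delta.
\]
\end{enumerate}
In both cases $\omega_0$ may depend on all fixed quantities, including $T$.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:limit}, the residuals of $G_0$ and $G_T$ converge jointly in law to $(\rho_0,\rho_T)$, along every sequence of networks with $\omega\to\infty$. In case (i), Theorem~\ref{thm:main} with $\varepsilon/2$ gives $\PP(\rho_T<\varepsilon)\ge1-\delta/2$. In case (ii), Theorem~\ref{thm:outside} gives $\PP(\rho_T>\rho_0/2)\ge1-\delta/2$. Both conditions define open sets, so the portmanteau theorem concludes the proof.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

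On infinitely wide, normalized, smooth networks with a positive definite tangent kernel, social-only PSO reaches the global minimum of the squared loss with a fixed, sufficiently large swarm. This holds throughout the window $1/2<\mu<1$ under the damping condition \ref{P2}, and the rate is linear up to logarithms. Memory and inertia have distinct roles in the proof. Memory makes the swarm contract after failures. Inertia turns one success into a run of successes, which makes the swarm expand.

The main open question is how wide the network must be. Multiplicative noise gradually concentrates the spread of the swarm on few coordinates, so a polynomial bound on the width may require a different argument. It would also be of interest to find the lower threshold for each fixed $N$, and to include personal best positions and mini-batches.

\end{document}
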